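# Noisy Optimization: Equipartition and Tight Regret for the (1+1) Evolution Strategy on Quadratic Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under additive noise, classical evolution strategies stagnate away from the optimum, so fast comparison-based rates have been sought with other algorithms. We analyze the stagnation itself, for the (1+1)-ES with the one-fifth success rule and one fresh noisy comparison per generation. The objective is any positive definite quadratic form $A$ in dimension $d$. The noise has scale $D$ and any bounded density. Constants depend only on the noise shape and the step-size factor.

We prove the equipartition law: in the steady state, each eigendirection contributes $\Theta(D)$ to the expected regret, whatever its curvature. As $d\to\infty$ with bounded condition number, each group of eigendirections receives asymptotically its proportional share. After a transient, the mean of the stagnating iterates has simple regret $O(D\operatorname{Tr}A\operatorname{Tr}A^{-1}/N)$ for $N$ evaluations. No recommendation rule improves this order asymptotically. Under an extra spectral condition and a tail condition, neither does any algorithm that compares points with their isotropic Gaussian mutations. Finally, reusing the covariance of the iterates for the mutations gives an asymptotic regret $O(d^2D/N)$, independent of the condition number.

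## 1 The stagnation problem in noisy optimization

In black-box noisy optimization, the objective function $F$ is accessible only through corrupted evaluations. We study the model
$$F_{\rm noisy}(x)=F(x)+D\xi,\qquad F(x)=F(x^*)+(x-x^*)^tA(x-x^*),\qquad x\in\mathbb R^d. \tag{1}$$
The matrix $A$ is symmetric positive definite, with eigenvalues $\lambda_1,\dots,\lambda_d$, and $D>0$. The variable $\xi$ is drawn independently at each call and **has a bounded density**. It need not be symmetric or have any moment.

A comparison-based algorithm learns only which of two evaluations is smaller. After $N$ evaluations it recommends a point $\hat x$, whose simple regret is
$$SR_N=\mathbb EF(\hat x)-F(x^*).$$

With fitness values, the rate $O(1/N)$ goes back to Dupač [12]. Shamir [26] determined its dependence on the dimension, and Yu *et al.* [27] its dependence on the Hessian when queries lie in a ball. Comparison-based methods for larger function classes have slower guarantees [17]. Astete-Morales *et al.* [2] proved that Evolution Strategies (ES) cannot beat $1/\sqrt N$ when the step-size scales as the distance from the recommendation to the optimum.

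Cauwet and Teytaud [10] showed that comparisons can nevertheless give $O(1/N)$ on (1). Their algorithm reconstructs the coefficients of $F$ by inverting the Gaussian distribution function. Their theorem needs Gaussian noise, a known ball containing $x^*$, and $\|A\|_2\le D$. Its bound involves the squared condition number, and the dependence on $d$ is not tracked. Hellwig and Beyer [16] support the rate $1/N$ for an ES with growing populations, by an approximate analysis and experiments.

These works leave open what a classical ES does on (1). It is observed to stagnate, and it is conjectured in [3] to have the same convergence rates as random search. Beyer and Arnold [7] predict the stagnation level of recombinative strategies from an *equipartition* hypothesis: all eigendirections contribute equally to the residual regret. See [6] for the sphere. We know of no proof of this hypothesis for an ES with its actual step-size rule. The rigorous analyses of the one-fifth rule in [1, 4, 21] are noise-free.

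We settle these questions for Rechenberg's (1+1)-ES [24]. Its parent does not converge, but fluctuates around $x^*$ with a covariance of order $DA^{-1}$. These fluctuations supply the distant search points that [10] places by design. The mean of the parents has a regret of order $D\kappa(A)/N$, where
$$\kappa(A)=\operatorname{Tr}A\,\operatorname{Tr}A^{-1}.$$
The algorithm needs no information on $A$, $D$, $x^*$ or the noise law.

Section 2 presents the algorithm and the key identity. Sections 3 and 4 prove the upper and lower bounds on the regret. Section 5 proves equipartition, and Section 6 uses it to remove the condition number.

## 2 The algorithm and its killed chains

We use the one-fifth rule in the form of [19]. The parent is evaluated again at each generation, as it must be when the oracle only performs fresh duels. The final average is that of Polyak and Juditsky [22] and has no effect on the search. For averaged stochastic gradient descent viewed as a Markov chain, see [11].

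> **Algorithm 1: (1+1)-ES with averaged output.**
>
> **Input:** $x(0)\in\mathbb R^d$, $\sigma(0)>0$, a factor $\alpha>1$, a budget $N=4n$.
>
> For $t=0,\dots,2n-1$:
> 1. Draw a standard Gaussian vector $Z$ and set $y=x(t)+\sigma(t)Z$.
> 2. If $F_{\rm noisy}(y)<F_{\rm noisy}(x(t))$, set $x(t+1)=y$ and $\sigma(t+1)=\alpha\sigma(t)$.
> 3. Otherwise set $x(t+1)=x(t)$ and $\sigma(t+1)=\alpha^{-1/4}\sigma(t)$.
>
> **Return** $\hat x=\frac1n\sum_{t=n}^{2n-1}x(t)$.

**Conventions.** Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\alpha$ and the law of $\xi$. They may change from line to line. Coordinates are taken in an orthonormal eigenbasis of $A$. In the proofs we take $x^*=0$ and $F(x^*)=0$, except where $x^*$ is random, and we divide $F$ by $D$ so that $D=1$. Set
$$w_i=\frac{\lambda_i}{\operatorname{Tr}A},\quad e_i=\lambda_i(x_i-x_i^*)^2,\quad G=\sum_iw_ie_i,\quad v=\sigma^2\operatorname{Tr}A,\quad r=\frac v{G+1},\quad\gamma=\sqrt\alpha .$$
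Thus $F=\sum_ie_i\ge G$. A mutation changes the fitness by
$$\Delta=\ell+vX,\qquad \ell=2\sigma\sum_j\lambda_jx_jZ_j\sim\mathcal N(0,4vG),\qquad X=\sum_jw_jZ_j^2 .$$

Let $\eta$ be the difference of two independent copies of $\xi$, and let $g(t)=\mathbb P(\eta>t)$. The density $\rho$ of $\eta$ is the autocorrelation of an $L^2$ function. It is therefore even, bounded and uniformly continuous, with $\rho(0)>0$. Fix $t_0>0$ such that $\rho\ge\rho(0)/2$ on $[0,2t_0]$.

A success is the event $\Delta<\eta$, and $q$ denotes its probability. It multiplies $v$ by $\gamma^4$, whereas a failure divides $v$ by $\gamma$. We write $P$ for the transition operator of the algorithm.

The main idea is to express the autocorrelation of one coordinate as a survival probability. For $k\in\{2,4\}$, define a sub-Markov kernel $Q_{i,k}$ on the states $(e,v)$. Draw $Z$, $\eta$ and $B=vw_i\chi^2_k$ independently, and put $\hat e_j=\lambda_j(x_j+\sigma Z_j)^2+B\mathbf 1_{j=i}$.

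- If $\Delta\ge\eta$, move to $(e,v/\gamma)$.
- If $\Delta+B<\eta$, move to $(\hat e,\gamma^4v)$. This part of the kernel is denoted $Q^+_{i,k}$.
- Otherwise the chain is killed. This has probability $m_{i,k}=\mathbb P(\Delta<\eta\le\Delta+B)$.

**Lemma 1.** *For every nonnegative function $W(e,v)$ for which the expectations are finite,*
$$P(x_iW)=x_i\,Q_{i,2}W,\qquad P(e_iW)=e_i\,Q_{i,4}W+vw_i\,Q^+_{i,2}W. \tag{2}$$

**Proof.** For $Y\sim\mathcal N(x_i,\sigma^2)$ and independent chi-square variables, the identities of Judge and Bock [18] read
$$\mathbb E[Yh(Y^2)]=x_i\,\mathbb Eh(Y^2+\sigma^2\chi_2^2),$$
$$\mathbb E[Y^2h(Y^2)]=x_i^2\,\mathbb Eh(Y^2+\sigma^2\chi_4^2)+\sigma^2\,\mathbb Eh(Y^2+\sigma^2\chi_2^2).$$
Given the other coordinates of the offspring $y$, both $g(\Delta)$ and the value of $W$ after a success are functions of $y_i^2$. Apply the identities to their product, use $\lambda_i\sigma^2=vw_i$, and add the failure term. ∎

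## 3 Simple regret on quadratic forms

The starting point enters through
$$E_0=\big(F(x(0))-F(x^*)+\sigma(0)^2\operatorname{Tr}A\big)\big(r(0)^{1/8}+r(0)^{-1/8}\big),$$
$$r(0)=\frac{\sigma(0)^2(\operatorname{Tr}A)^2}{\|A(x(0)-x^*)\|^2+D\operatorname{Tr}A}.$$

**Theorem 1.** *For every $d$, $A$, $D$, every initial state and every budget $N=4n\ge4\operatorname{Tr}A/\lambda_{\min}$, Algorithm 1 satisfies*
$$SR_N\le C\,\frac{\kappa(A)}N\left(D+E_0\exp\Big(-c\,\frac{\lambda_{\min}}{\operatorname{Tr}A}\,N\Big)\right).$$

**Proof.** Write $H(t)=\mathbb P(\Delta\le t)$ and $\Delta^\pm=\max(\pm\Delta,0)$.

**Step 1: Success probability.** Since $\Delta>\ell$ almost surely, $q\le1/2$ and $H(0)\le1/2$. We claim that for some constant $r_0\in(0,1/50]$,
$$r\le r_0\ \Longrightarrow\ q\ge0.4,\quad H(t_0)\ge0.4,\quad\sqrt{v(G+1)}\le3\,\mathbb E\Delta^-+1. \tag{3}$$
Markov's inequality gives $\mathbb P(X>20)\le0.05$. For the first two claims, it therefore suffices that $\mathbb P(\eta-\ell>20v)$ and $\mathbb P(\ell\le t_0-20v)$ be at least $0.45$.

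If $G\le1$, then $v\le2r$. Both probabilities are large enough for small $r$, because $\ell$ and $\eta-\ell$ are symmetric and the latter has density at most $\|\rho\|_\infty$. Also $\sqrt{v(G+1)}\le2\sqrt r\le1$.

If $G>1$, then $v\le\sqrt{2r}\sqrt{vG}$. The densities of $\ell$ and $\eta-\ell$ are at most $1/\sqrt{vG}$, so both probabilities are at least $1/2-20\sqrt{2r}$. Moreover $\mathbb E\Delta^-\ge\sqrt{2/\pi}\sqrt{vG}-v\ge\frac12\sqrt{vG}$. This proves (3).

Next, $\mathbb P(X\le\delta)\le\mathbb E\exp(1-X/\delta)\le3(1+2/\delta)^{-1/2}$ for every $\delta>0$, and
$$q\le\mathbb P(X\le\delta)+\mathbb P(\eta>\delta v/2)+\mathbb P(-\ell>\delta v/2).$$
As $v\ge r$ and $v\ge\sqrt r\sqrt{vG}$, we obtain
$$q\to0\quad\text{as }r\to\infty,\text{ uniformly in }d,\ A\text{ and the state.} \tag{4}$$

**Step 2: Killing probability.** For each $r_-\in(0,r_0)$ there is $c(r_-)>0$ such that
$$r_-\le r\le r_0\ \Longrightarrow\ m_{i,k}\ge c(r_-)\,w_i. \tag{5}$$
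Since $\mathbb P(\chi_k^2\ge1)\ge1/2$, it suffices to bound $\mathbb P(\Delta<\eta\le\Delta+vw_i)$ from below.

If $H(t_0)-H(0)\ge0.1$, this probability is at least $0.05\,\rho(0)\min(vw_i,t_0)$. We conclude with $v\ge r_-$.

Otherwise $0.3\le H\le0.6$ on $[0,t_0]$. We have $\mathbb E|\Delta|\le v(1+2/\sqrt{r_-})$, so $H(Kv)\ge0.9$ for $K=10(1+2/\sqrt{r_-})$. The function $Z\mapsto\Delta$ is convex, and marginals of log-concave functions are log-concave [23]. Hence $\log H$ is concave. For $t\in[0,t_0]$, comparing its slopes on $[t-vw_i,t]$ and $[t,Kv]$ gives
$$H(t)-H(t-vw_i)\ge0.3\,\big(1-1.5^{-w_i/K}\big).$$
Integrating against $\rho$ over $[0,t_0]$ proves (5).

**Step 3: Step-size control.** Fix $\theta\in(0,1/8]$ such that $0.4\gamma^{-4\theta}+0.6\gamma^\theta<1$. All small enough $\theta$ qualify, and the proof is valid for each of them. Following the idea of penalizing a badly scaled step-size [1, 4], set
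$$\Psi=r^\theta+r^{-\theta}\ge2 .$$

Let $Q$ be $P$, $Q_{i,2}$ or $Q_{i,4}$, with $B=0$ in the case of $P$. Put $\hat G=\sum_jw_j\hat e_j$ and $\hat r=\gamma^4v/(\hat G+1)$. Then $\sqrt{\hat G}$ is the norm of the sum of a fixed vector of norm $\sqrt G$ and a centered Gaussian vector. The latter has norm $\sqrt v\,R$, where $\mathbb ER^2\le\sum_jw_j^2+4w_i^2\le5$.

The triangle inequality gives $\sqrt{\hat G+1}\le\sqrt{G+1}+\sqrt vR$. Projection on the fixed vector gives $\hat G\ge G(1+\tau Z')^2$, for some $\tau\ge0$ and a standard Gaussian $Z'$. Since $\sup_\tau\mathbb E|1+\tau Z'|^{-1/2}<\infty$,
$$\hat r^{-\theta}\le\gamma^{-4\theta}r^{-\theta}+R^{2\theta},\qquad\mathbb E\hat r^{2\theta}\le Cr^{2\theta}.$$

Under $Q$, a failure has probability $1-q$ and a success has probability at most $q$. With the Cauchy–Schwarz inequality, we get
$$Qr^{-\theta}\le\big(q\gamma^{-4\theta}+(1-q)\gamma^\theta\big)r^{-\theta}+2,\qquad Qr^\theta\le(\gamma^{-\theta}+C\sqrt q)\,r^\theta,$$
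$$P(v\Psi)\le(\gamma^{\theta-1}+C\sqrt q)\,v\Psi .$$
By (3) and (4), there is a constant $r_1>r_0$ such that
$$Q\Psi\le(1-c)\Psi+C,\qquad P(v\Psi)\le(1-c)v\Psi+Cv\Psi\,\mathbf 1_{r\le r_1}. \tag{6}$$

To handle the range $[r_0,r_1]$, choose $\beta$ with $\gamma^{\beta-1}=4$ and let $\varphi=\min\big(1,(\gamma r/r_0)^{-\beta}\big)$. A failure has probability at least $1/2$ and divides both $r$ and $v$ by $\gamma$. Keeping only this event,
$$r\ge r_0\ \Longrightarrow\ Q\varphi\ge2\varphi,\qquad P(v\varphi)\ge2v\varphi. \tag{7}$$
Note also that $v\varphi\le G+1\le F+1$ everywhere.

**Step 4: Lifetime of the killed chains.** Let $W_i=K_1\Psi+K_2(1-\varphi)+K_3/w_i$. By (6) and (7), for a large constant $K_1$,
$$Q_{i,k}W_i-W_i\le-2\Psi+C-K_2\varphi\mathbf 1_{r\ge r_0}+K_2\mathbf 1_{r<r_0}-K_3\frac{m_{i,k}}{w_i}.$$
Choose $K_2$ so that $\Psi+K_2\varphi\ge C$ for $r\ge r_0$. Then choose $r_-$ so that $\Psi\ge C+K_2$ for $r<r_-$. Finally choose $K_3$ so that $K_3c(r_-)\ge C+K_2$. By (5), for $k\in\{2,4\}$,
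$$Q_{i,k}W_i\le W_i-\Psi,\qquad\Psi\le W_i\le C\Psi/w_i. \tag{8}$$

Summing (8) gives $\sum_{t\ge0}Q_{i,2}^t1\le W_i/2$. By Lemma 1, $\lambda_i\mathbb E[x_i(s)x_i(s+t)]$ is the expectation of $e_iQ_{i,2}^t1$ at time $s$. Therefore
$$\lambda_i\mathbb E\hat x_i^2\le\frac C{w_in^2}\sum_{s=n}^{2n-1}\mathbb E[(e_i\Psi)(s)]. \tag{9}$$

**Step 5: Size of the mutations.** Let $t>0$ satisfy $g(t)\le1/4$. Since $g\ge1/2$ on $(-\infty,0]$ and $\mathbb E\Delta^+=\mathbb E\Delta^-+v$,
$$PF-F=\mathbb E[\Delta g(\Delta)]\le-\tfrac12\mathbb E\Delta^-+t+g(t)\mathbb E\Delta^+\le-\tfrac14\mathbb E\Delta^-+t+g(t)v.$$
Let $V=K_4v\Psi-K_5v\varphi+K_6(F+1)$. By (6) and (7), for a large constant $K_4$,
$$PV-V\le-2v\Psi+Cv\Psi\mathbf 1_{r\le r_1}-K_5v\varphi\mathbf 1_{r\ge r_0}+K_5v\mathbf 1_{r<r_0}+K_6(PF-F).$$

Choose $K_5$ so that $K_5\varphi\ge C\Psi$ on $[r_0,r_1]$. For $r<r_0$, (3) gives
$$v\le v\Psi\le2\sqrt{v(G+1)}\le6\,\mathbb E\Delta^-+2 .$$
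A large $K_6\ge K_5$ therefore absorbs the remaining positive terms, up to a constant. Last, choose $t$ so that also $K_6g(t)\le1$. We obtain
$$PV\le V-v\Psi+C,\qquad v\Psi\le V\le C(v\Psi+F+1). \tag{10}$$

**Step 6: Concluding.** Lemma 1 and (8) give $P(e_iW_i)\le e_iW_i-e_i\Psi+Cv\Psi$. For a large constant $K_7$, the function
$$U_i=e_iW_i+\sum_jw_je_jW_j+K_7V$$
thus satisfies
$$PU_i\le U_i-(e_i+G+v)\Psi+C. \tag{11}$$
Let $w=\min_jw_j$. As $F\le G/w$, we have $U_i\le(C/w)(e_i+G+v)\Psi+C$. Hence
$$PU_i\le(1-cw)U_i+C,\qquad U_i(0)\le CE_0/w+C. \tag{12}$$
Since $n\ge1/w$, (11) and (12) yield
$$\sum_{s=n}^{2n-1}\mathbb E[(e_i\Psi)(s)]\le\mathbb EU_i(n)+Cn\le Cn\big(1+E_0\exp(-cwn)\big).$$
Insert this in (9) and sum over $i$, using $\sum_i1/w_i=\kappa(A)$. ∎

**Remark 1.** If $x(0)\ne x^*$, then $E_0$ stays bounded as $D\to0$. The breakdown at small noise reported in [10] therefore does not occur. The exponent $\lambda_{\min}/\operatorname{Tr}A$ of the transient is the noise-free rate found in [21].

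## 4 Lower bounds

Call an algorithm *isotropic two-membered* if, at each generation, it chooses $x(t)$ and $\sigma(t)$ from the past, draws $Z$, and learns whether $F_{\rm noisy}(x(t)+\sigma(t)Z)<F_{\rm noisy}(x(t))$. Both evaluations are fresh. The choices and the recommendation are arbitrary, and may use $A$, $D$ and the noise law. This class contains every step-size rule, as well as two-membered versions of "mutate large, but inherit small" [8].

The Fisher information of one comparison is
$$J(t)=\frac{\rho(t)^2}{g(t)(1-g(t))},$$
with $J=0$ where the denominator vanishes.

**Theorem 2.** *Let the coordinates of $x^*$ be independent, with density $\cos^2(\pi t/2)$ on $[-1,1]$, and let expectations include $x^*$. Assume one of the following.*

*(a) The search is that of Algorithm 1, and the recommendation is any function of the search points and comparison outcomes.*

*(b) The algorithm is any isotropic two-membered algorithm, $\operatorname{Tr}(A^2)\ge5\lambda_{\max}^2$, and $\sup_tt^2J(t)<\infty$.*

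*Then $\liminf_NN\lambda_i\mathbb E(\hat x_i-x_i^*)^2\ge cD/w_i$ for each $i$, and so*
$$\liminf_{N\to\infty}N\cdot SR_N\ge c\,D\,\kappa(A).$$

Case (b) covers, for instance, the sphere in dimension $d\ge5$ with Gaussian, uniform or Cauchy noise.

**Proof. Step 1: $J$ is bounded.** Let $f\le M$ be the density of $\xi$. The function $u\mapsto f(u)f(u+t)/M$ has integral $\rho(t)/M$ and lies below the densities of both $\xi$ and $\xi-t$. Hence $g(t)$ and $1-g(t)$ are both at least $\rho(t)^2/(2M^2)$. One of them is at least $1/2$, so $J\le4M^2$.

**Step 2: Information inequality.** We use the van Trees inequality [13]. For a scalar parameter with the above prior, and an observation in a finite set with $C^1$ probabilities and Fisher information $I$, every estimator has mean squared error at least $1/(\pi^2+\mathbb EI)$.

Condition on the other coordinates of $x^*$ and on the internal randomness of the algorithm, including the mutations. The observation is then a sequence of $N/2$ bits, and $\partial\Delta/\partial x_i^*=-2\lambda_i\sigma Z_i$. The chain rule for Fisher information and Jensen's inequality give
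$$\mathbb E(\hat x_i-x^*_i)^2\ge\Big(\pi^2+4\lambda_iw_i\sum_{t<N/2}\mathbb E\big[(vZ_i^2J(\Delta))(t)\big]\Big)^{-1}.$$
It suffices to bound the sum by $CN+O(1)$.

In case (a), this follows from Step 1 and (10), because $V(0)$ is bounded for $x^*\in[-1,1]^d$.

**Step 3: Case (b).** We show that $v\,\mathbb E[Z_i^2J(\Delta)]\le C$ in every state. Since $z^2\exp(-z^2/2)\le C\exp(-z^2/2.2)$,
$$\mathbb E[Z_i^2J(\Delta)]\le C\,\mathbb EJ(vY),\qquad Y=\sum_j(u_jZ_j^2+2b_jZ_j).$$
Here $u_i=1.1w_i$, $u_j=w_j$ for $j\ne i$, and the $b_j$ are real numbers depending on the state. In particular $\mathbb EY\ge1$.

Put $\bar u=\max_ju_j$ and $\Lambda=\sum_j(u_j^2+b_j^2)/\bar u^2$. The spectral assumption gives $\sum_ju_j^2/\bar u^2\ge4.1$. The characteristic function of $Y-\mathbb EY$ is
$$\psi(\tau)=\prod_j(1-2\mathrm i\tau u_j)^{-1/2}\exp\Big(-\mathrm i\tau u_j-\frac{2\tau^2b_j^2}{1-2\mathrm i\tau u_j}\Big).$$
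Logarithmic differentiation gives $|\psi'|\le4|\tau|\bar u^2\Lambda|\psi|$.

Set $y=4\tau^2\bar u^2$. Using $\log(1+sy)\ge s\log(1+y)$ for $s\in[0,1]$, and $\log(1+y)\ge y/(1+y)$, we get
$$|\psi(\tau)|\le C(1+y)^{-4.1/4}\exp\Big(-\frac{\Lambda y}{4(1+y)}\Big).$$
Consequently
$$\int_{\mathbb R}|\psi'|\le C\Lambda\Big(\int_0^1\exp(-\Lambda y/8)\,dy+\exp(-\Lambda/8)\int_1^\infty(1+y)^{-4.1/4}dy\Big)\le C.$$
By Fourier inversion, the density $p$ of $Y$ satisfies $|z-\mathbb EY|\,p(z)\le C$. Thus $p\le C$ on $[-1/2,1/2]$, and
$$\mathbb EJ(vY)\le\frac Cv\int J+\sup_{|t|\ge v/2}J(t)\le\frac Cv .$$
This completes the proof. ∎

**Remark 2.** Some restriction on the comparisons is necessary. On an exactly quadratic function over $\mathbb R^d$, comparing $x+h$ with $x-h$ for a huge $h$ makes the noise irrelevant.

## 5 The steady state

### 5.1 In every dimension

**Theorem 3.** *The chain $(x(t),\sigma(t))$ on $\mathbb R^d\times\sigma(0)\alpha^{\mathbb Z/4}$ has a unique invariant probability $\nu$. Under $\nu$, the parent has mean $x^*$ and*
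$$cDA^{-1}\preceq\operatorname{Cov}_\nu(x)\preceq CDA^{-1}.$$
*In particular $cD\le\nu(e_i)\le CD$ for every $i$, and $c\,dD\le\nu(F)-F(x^*)\le C\,dD$.*

**Proof. Step 1: Ergodicity.** We use Harris' theorem in the form of [15]. Suppose that a Markov kernel $L$ satisfies $LU\le\zeta U+K$, with $U\ge1$ and $\zeta<1$. Suppose also that, for some $R>2K/(1-\zeta)$, the measures $L(z,\cdot)$ with $U(z)\le R$ dominate a common nonzero measure. Then $L$ has a unique invariant probability $\nu$, and $\nu(U)<\infty$. Moreover $\sup|L^tf-\nu(f)|/U$ decays geometrically whenever $|f|\le U$.

Take $U=U_1+\Psi\ge(1+G+v)\Psi$. By (6) and (12), the drift condition holds for $P$. It then holds for all powers of $\tilde P=(I+P)/2$, with the same ratio $K/(1-\zeta)$.

On $\{U\le R\}$, $x$ is bounded and $\sigma$ takes finitely many values. From each of these values, some sequence of at least one success, followed by failures, leads to $\sigma(0)$. An offspring in $\{F\le t_0\}$ is accepted with probability at least $g(t_0)>0$, and a failure has probability at least $1/2$. Hence some power $\tilde P^m(z,\cdot)$ dominates a fixed multiple of Lebesgue measure on $\{F\le t_0\}\times\{\sigma(0)\}$, for all $z\in\{U\le R\}$.

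Harris' theorem applies to $\tilde P^m$, and gives a unique invariant probability $\nu$ for $P$. For $|f|\le U$, the function $h=\frac12\sum_t\tilde P^t(f-\nu(f))$ is $O(U)$ and solves $h-Ph=f-\nu(f)$. Writing $\bar f_n=\frac1n\sum_{t=n}^{2n-1}f(t)$, we deduce
$$\mathbb E\bar f_n=\nu(f)+O(U(0)/n). \tag{13}$$
By Jensen's inequality, the argument also applies to $\sqrt U$. For bounded $f$ we then have $h=O(\sqrt U)$. The martingale increments $h(t+1)-Ph(t)$ have bounded second moments, so
$$\mathbb E(\bar f_n-\nu(f))^2=O(1/n). \tag{14}$$
The constants in (13) and (14) may depend on $A$ and $\sigma(0)$, and that in (14) also on $f$ and $x(0)$.

**Step 2: Upper bound.** By uniqueness, $\nu$ is invariant under each reflection $x_i\mapsto-x_i$. Its mean is therefore $0$ and its covariance is diagonal. Integrating (6) and (11) against $\nu$ gives
$$\nu\big((1+e_i+G+v)\Psi\big)\le C. \tag{15}$$

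**Step 3: Lower bound.** If a coordinate fluctuated too little, its average would beat Theorem 2. To make this precise, let $\Psi_*=r^{\theta/2}+r^{-\theta/2}$. Inequality (9) holds with $\Psi_*$ in place of $\Psi$. Together with (13), it gives
$$n\lambda_i\mathbb E(\hat x_i-x_i^*)^2\le C\nu(e_i\Psi_*)/w_i+o(1).$$
This is uniform over $x^*\in[-1,1]^d$, since moving $x^*$ only changes the initial state of the centered chain. Theorem 2(a) now implies $\nu(e_i\Psi_*)\ge c$. As $\Psi_*^2\le2\Psi$,
$$c^2\le\nu(e_i)\,\nu(e_i\Psi_*^2)\le C\nu(e_i),$$
which is the required lower bound. ∎

**Remark 3.** By (13), the expected regret of the current parent does not tend to zero. This is the behavior conjectured for the simple regret in [3]. Theorem 1 shows that it comes only from the choice of recommendation.

### 5.2 In high dimension

Let $\Phi$ be the standard Gaussian distribution function, $z=\Phi^{-1}(4/5)$, and
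$$T^*=\frac{\sqrt2}{20\,\Phi'(z)}\Big(1-\frac z{5\Phi'(z)}\Big)^{-1/2}\approx0.400 .$$

**Theorem 4.** *Fix $\alpha$ and the noise. Let $d\to\infty$ along matrices whose condition numbers are at most $K$, and draw $x$ from the steady state $\nu_d$.*

*(a) For any sets $I_d\subset\{1,\dots,d\}$,*
$$\frac{\sum_{i\in I_d}e_i}{F(x)-F(x^*)}-\frac{|I_d|}d\longrightarrow0\quad\text{in probability.}$$

*(b) For standard Gumbel noise (Bradley–Terry comparisons), $(F(x)-F(x^*))/(dD)\to1/2$ in probability.*

*(c) For standard Gaussian noise and each $\epsilon>0$, there is $\alpha_\epsilon>1$ such that, if $\alpha<\alpha_\epsilon$,*
$$\nu_d\Big(\Big|\frac{F(x)-F(x^*)}{dD}-T^*\Big|>\epsilon\Big)\longrightarrow0 .$$

**Proof.** Constants may now depend on $K$. We average out the fast variable $v$, as in [20], in the scaling familiar from random walk Metropolis chains [25]. It suffices to argue along subsequences. The variable $v$ lies on a lattice $v_d\gamma^{\mathbb Z}$ with $v_d\in[1,\gamma)$, and we may assume that $v_d\to v_\infty$.

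**Step 1: The limiting step.** Let $\bar\Delta\sim\mathcal N(v,4vG)$, and define the following functions of $(v,G)$:
$$\bar q=\mathbb Eg(\bar\Delta),\qquad a=v\bar q,\qquad b=4v\,\mathbb E\rho(\bar\Delta).$$
They are continuous, with $a\le v$, $b\le Cv$ and $bG\le\sqrt{vG}$. Lemma 1 with $W=1$ gives
$$Pe_j-e_j=w_j(a_j-b_je_j),\qquad a_j=vQ_{j,2}^+1\le v,\qquad b_j=m_{j,4}/w_j\le Cv. \tag{16}$$
We have $w_j\le K/d$ and $\operatorname{Var}X\le2K/d$, and both $g$ and $\rho$ are uniformly continuous. Hence $q-\bar q$, $a_j-a$ and $b_j-b$ tend to $0$, uniformly in $j$ and in the state for bounded $v$.

For fixed $G$, let $P_G$ be the chain on $v_\infty\gamma^{\mathbb Z}$ that moves to $\gamma^4v$ with probability $\bar q$, and to $v/\gamma$ otherwise. Uniformly for bounded $G$, $\bar q$ tends to $1/2$ as $v\to0$ and to $0$ as $v\to\infty$. So $v^2+v^{-\theta}$ satisfies a geometric drift condition, and $P_G$ has an invariant law $\mu_G$ with $\mu_G(v^2+v^{-\theta})$ locally bounded in $G$.

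Any two states lead to a common one by failures, so $\mu_G$ is unique. Tightness and uniqueness make $\bar a(G)=\mu_G(a)$ and $\bar b(G)=\mu_G(b)$ continuous on $[0,\infty)$. Both are positive, because $\mu_G$ charges arbitrarily small $v$. Set $T=\bar a/\bar b$.

**Step 2: Averaging.** Fix $\delta\in(0,1)$. Partition the indices into a number of groups independent of $d$, each contained in $I_d$ or in its complement. We require $|dw_j-\omega_k|\le\delta$ in group $k$, for fixed $\omega_k\in[1/K,K]$. Let $p_k=\sum w_j$ and $h_k=\sum w_je_j$, with sums over group $k$. Thus $G=\sum_kh_k$.

By (15), along a further subsequence the $p_k$ converge and $(h,\log v)$ converges in law. Denote the limiting expectation by $\mathbb E_\infty$. Then $\mathbb E_\infty h_k\le Cp_k$ and $\mathbb E_\infty v\le C$.

In one generation, $h$ moves to $h'$ with
$$\big(\mathbb E\|h'-h\|_1^2\big)^{1/2}=O\big((v+\sqrt{vG})/d\big)=O\big((1+G)(1+r)/d\big). \tag{17}$$
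Apply stationarity to the product of a compactly supported continuous function of $h$ and the indicator of a lattice point. By (17), $h$ is frozen in the limit. So under $\mathbb E_\infty$, the law of $v$ given $h$ is invariant for $P_G$, and it equals $\mu_G$.

Next apply stationarity to a compactly supported $C^2$ function $f(h)$. Its first-order Taylor remainder is
$$O\Big(\big(\|h'-h\|_1/(1+G)\big)^{1+\theta}\Big).$$
For bounded $G$, this follows from the boundedness of the first two derivatives. For large $G$, the remainder vanishes unless $\|h'-h\|_1\ge G/2$. Since $r^{1+\theta}\le v\Psi$, (15) and (17) show that the expected remainder is $O(d^{-1-\theta})$. Therefore
$$\nu_d\Big(\sum_k\partial_kf\cdot d\,(Ph_k-h_k)\Big)\to0 .$$

On the support of $f$, $v$ is uniformly integrable by (15). We can thus insert (16), pass to the limit and condition on $h$. Since $\mathbb E_\infty(a+bG)\le C$, this gives
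$$\Big|\mathbb E_\infty\Big[\bar b(G)\sum_k\omega_k\,\partial_kf(h)\,\big(p_kT(G)-h_k\big)\Big]\Big|\le C\delta\,\sup_{h,k}|\partial_kf|, \tag{18}$$
with $C$ independent of $\delta$. By a cutoff in $G$, mollification and dominated convergence, (18) extends to all $C^1$ functions with bounded gradient.

**Step 3: Equipartition.** If $p_k=0$, then $h_k=0$ almost surely and group $k$ does not contribute. For the other groups put $y_k=h_k/p_k$. With $\vartheta(y)=\sqrt{1+y^2}$, take
$$f(h)=\sum_kp_k\vartheta(y_k)-\int_0^G\vartheta'(T(s))\,ds .$$
Then $\partial_kf=\vartheta'(y_k)-\vartheta'(T(G))$ is bounded by $2$, and (18) gives
$$\mathbb E_\infty\Big[\bar b(G)\sum_k\omega_kp_k\big(\vartheta'(y_k)-\vartheta'(T(G))\big)\big(y_k-T(G)\big)\Big]\le C\delta .$$
All terms are nonnegative. On $\{G\le R\}$, the $k$-th term is at least $c_R\,p_k\min(|y_k-T(G)|,|y_k-T(G)|^2)$. By Jensen's inequality,
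$$\mathbb E_\infty\Big[\mathbf 1_{G\le R}\sum_k|h_k-p_kT(G)|\Big]\le C_R\sqrt\delta .$$

In group $k$, $\frac1d\sum e_j=h_k/\omega_k+O(\delta h_k)$, and the fraction of indices is $p_k/\omega_k+O(\delta p_k)$. Also $\nu_d(G>R)\le C/R$. Letting $\delta\to0$ and then $R\to\infty$, we find that
$$\frac1d\sum_{i\in I_d}e_i-\frac{|I_d|}dT(G),\qquad\frac Fd-T(G),\qquad G-T(G)$$
all tend to $0$ in probability. Every limit law of $F/d$ is therefore carried by the closed set
$$\mathcal Z=\{G\ge0:\ T(G)=G\}=\{G\ge0:\ \mu_G(a-bG)=0\}.$$
Since $T(0)>0$, this set does not contain $0$, and (a) follows.

**Step 4: Gumbel noise.** Gaussian integration by parts gives $a-bG=\mathbb E[\bar\Delta g(\bar\Delta)]$. Here $g(-t)=\exp(t)g(t)$, and the density $p$ of $\bar\Delta$ satisfies $p(-t)=\exp(-t/(2G))p(t)$. So $a-bG$ has the sign of $1/2-G$ for every $v$. Hence $\mathcal Z=\{1/2\}$, which proves (b).

**Step 5: Gaussian noise.** With $s^2=4vG+2$,
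$$\bar q=\Phi(-v/s),\qquad a-bG=v\big(\Phi(-v/s)-4G\,\Phi'(v/s)/s\big).$$
Put $u=1/(G+1)$, so that $v/s=r/\sqrt{4r(1-u)+2u^2}$. Both $\bar q$ and $\Xi=(a-bG)/(G+1)$ extend continuously to $(r,u)\in(0,\infty)\times[0,1]$, and $|\Xi|\le r+\sqrt r$. The function $\bar q$ decreases strictly in $r$ from $1/2$ to $0$. It equals $1/5$ at a point $r_u$ that is continuous in $u$.

For $\psi=(r/r_u)^2+(r/r_u)^{-2}$, a Taylor expansion in $\log r$ gives, as $\gamma\to1$,
$$P_G\psi-\psi=-(\log\gamma)(1-5\bar q)\,r\psi'(r)+O(\log^2\gamma)\,\psi .$$
The factor $(1-5\bar q)r\psi'$ is nonnegative. For any $\epsilon'>0$, it is at least $c_{\epsilon'}\psi$ where $|\log(r/r_u)|\ge\epsilon'$, uniformly in $u$. For $\gamma$ near $1$ this is a geometric drift condition, and integration against $\mu_G$ gives
$$\mu_G\big(\psi\mathbf 1_{|\log(r/r_u)|\ge\epsilon'}\big)=O(\log\gamma).$$
Thus $\mu_G(\Xi)\to\Xi(r_u,u)$ as $\alpha\to1$, uniformly in $G$ and in the lattice.

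At $r=r_u$ we have $v=zs$ and $s^2=4zsG+2$. Hence
$$\Xi(r_u,u)=r_u\Big(\frac15-\frac{\Phi'(z)}z\Big(1-\frac2{s^2}\Big)\Big).$$
As $G$ goes from $0$ to $\infty$, $s$ increases from $\sqrt2$ to $\infty$. The bracket decreases strictly from $1/5$ to $1/5-\Phi'(z)/z<0$, and vanishes exactly at $G=T^*$. So $\mathcal Z\subset(T^*-\epsilon,T^*+\epsilon)$ for $\alpha$ close to $1$, which proves (c). ∎

**Remark 4.** The view of noise as a temperature is known from simulated annealing [9]. With Gumbel noise and a *fixed* step-size, the search is Barker's sampler [5] for $\exp(-F/D)$, and equipartition is immediate. The one-fifth rule destroys this reversibility, and Theorems 3 and 4 do not use it.

## 6 Removing the condition number

By Theorem 3, the stagnating parents reveal $A^{-1}$ up to constant factors. We reuse their covariance for the mutations, as adaptive Metropolis samplers do [14].

> **Algorithm 2: Two-stage (1+1)-ES.**
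>
> **Input:** as for Algorithm 1, with a budget $N=8n$.
> 1. Run Algorithm 1 with budget $4n$. Let $\hat\Sigma=\frac1n\sum_{t=n}^{2n-1}(x(t)-\hat x)(x(t)-\hat x)^t$.
> 2. Set $\Gamma=\hat\Sigma/\operatorname{Tr}\hat\Sigma+n^{-1/2}I$, or $\Gamma=I$ if $\hat\Sigma=0$.
> 3. Run Algorithm 1 again from $(x(0),\sigma(0))$, with budget $4n$ and mutations $\sigma\Gamma^{1/2}Z$.
>
> **Return** the output of the second run.

**Theorem 5.** *For every $d$, $A$, $D$ and every initial state, Algorithm 2 satisfies*
$$\limsup_{N\to\infty}N\cdot SR_N\le C\,d^2D .$$

**Proof.** The $O$ and $o$ terms may depend on $A$ and the initial state.

**Step 1: Change of variables.** Given $\Gamma$, the second run is Algorithm 1 on $A'=\Gamma^{1/2}A\Gamma^{1/2}$. We always have
$$\lambda_{\min}\le\operatorname{Tr}A'\le2\operatorname{Tr}A,\qquad\lambda_{\min}(A')\ge\lambda_{\min}n^{-1/2}.$$
So $\kappa(A')$ and $\operatorname{Tr}A'/\lambda_{\min}(A')$ are $O(\sqrt n)$. The initial value of $G$ is at most $F(x(0))$, so $E_0=O(1)$. Theorem 1 gives
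$$N\cdot SR_N\le(C+o(1))\,\mathbb E\kappa(A').$$

**Step 2: The empirical covariance is large enough.** By Theorem 3, $\nu(xx^t\mathbf 1_{\|x\|\le R})\succeq2cA^{-1}$ for $R$ large enough. In the first run,
$$\hat\Sigma\succeq\frac1n\sum_{t=n}^{2n-1}x(t)x(t)^t\mathbf 1_{\|x(t)\|\le R}-\hat x\hat x^t .$$
By (14), Theorem 1 and Markov's inequality, the event $\mathcal S=\{\hat\Sigma\succeq cA^{-1}\}$ has probability $1-O(1/n)$.

**Step 3: Concluding.** The quantity $\kappa$ is invariant under scaling. On $\mathcal S$, this gives
$$\kappa(A')\le(d/c)\big(1+O(n^{-1/2})\big)\operatorname{Tr}(A\hat\Sigma).$$
By (13) and Theorem 3, $\mathbb E\operatorname{Tr}(A\hat\Sigma)\le\nu(F)+o(1)\le Cd+o(1)$. The complement of $\mathcal S$ contributes $O(n^{-1/2})$ to $\mathbb E\kappa(A')$. Hence $\mathbb E\kappa(A')\le Cd^2+o(1)$. ∎

## 7 Conclusion

On a positive definite quadratic form, with additive noise of bounded density and fresh comparisons, the (1+1)-ES has a steady state that satisfies equipartition. This holds up to constants for every Hessian, and exactly for groups of eigendirections in the high-dimensional limit with bounded condition number. The mean of the iterates reaches the rate $1/N$ of [10] without a noise model, at every noise level. Its leading coefficient has order $D\operatorname{Tr}A\operatorname{Tr}A^{-1}$, which is optimal in the two senses of Theorem 2. One covariance update lowers it to $O(d^2D)$.

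**Future work.** Our constants are not uniform as $\alpha\to1$, so they do not cover a factor $\alpha$ that shrinks with the dimension. Theorem 5 is asymptotic, and we do not know the budget needed to learn the metric. Equipartition remains open for the recombinative strategies for which [7] proposed it.
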